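# Monotone Equations With Small Nonlinear Blocks: A Derivative-Free Method and Lower Bounds at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Keywords:** derivative-free method | evaluation complexity | lower bound | nonlinear monotone equations | restart strategy

## ABSTRACT

We study monotone equations $Mu+\Phi(u)=0$ in $n$ unknowns. The matrix $M$ is known and has a positive semidefinite symmetric part. The unknown monotone mapping $\Phi$ satisfies a global Hölder-type bound and acts separately on blocks of at most $s$ variables. For fixed $s$ and normalized data, we give a deterministic method that reaches residual $\varepsilon$ with $O(n^{(s-1)/(2s)}\log^4(2n/\varepsilon))$ evaluations. It requires no differentiability, strong monotonicity, or error bound. The exponent of $n$ is smaller than $1/2$ for every fixed block size. Conversely, for each fixed $s\ge2$, every deterministic method needs $\Omega(n^{(s-1)/(3s+1)}/\log n)$ evaluations at some inverse polynomial accuracy, even for Lipschitz mappings. A polynomial lower bound also holds when each equation involves at most four unknowns. Only evaluations are counted, and the upper and lower exponents do not coincide.

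**MSC2020 Classification:** 65H10, 47H05, 90C56, 90C60

## 1 | Introduction

Consider the system of nonlinear equations

$$F(u):=Mu+\Phi(u)=0,\qquad \Phi(u)=(\Phi_1(u_1),\dots,\Phi_m(u_m)),\tag{1}$$

where $u=(u_1,\dots,u_m)\in\mathbb R^n$ is partitioned into small blocks and each $\Phi_i$ is monotone:

$$[\Phi_i(x)-\Phi_i(x')]^\top(x-x')\ge0\quad\text{for all }x,x'.$$

In networks and discretized continua, $M$ describes the known connections and $\Phi_i$ a local constitutive law. We ask how many evaluations of $F$ are needed to solve (1) accurately.

Derivative-free projection methods, which build on Solodov and Svaiter [2], treat $F$ as an arbitrary monotone mapping. Liu et al. [1] combined such a method with inertia and a restart strategy. They proved convergence under continuity and an $O(k^{-1/4})$ residual bound under local Lipschitz continuity, and left linear convergence for future work. For general Lipschitz monotone mappings, anchored methods need about $1/\varepsilon$ evaluations [3, 4]. Cutting-plane methods depend logarithmically on $\varepsilon$, but at least linearly on $n$ [5, 6]. The classical lower bounds [5] show that structure is needed to avoid both costs. Such structure is common: nine of the ten test mappings in [1] are sums of a linear and a componentwise mapping.

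Block structure has been studied mainly for convex minimization. Hochbaum and Shanthikumar [7] and Chubanov [8] treated sums of univariate functions under linear constraints. Bertsekas and Yu [9] developed blockwise polyhedral approximation. Closest to our question, Dong et al. [10] minimized sums of convex functions of small blocks with nearly linearly many calls to individual blocks. These calls are sequential, so their bound does not give a sublinear number of evaluations of $F$. As discussed in [10], interior-point methods use about $\sqrt n$ iterations in that setting.

We work under the following assumption, which does not require $F$ to be a gradient.

**Assumption 1.** Fix an integer $s\ge1$ and $\nu\in(0,1]$.

i. $M$ is known, $M+M^\top\succeq0$, and $\|M\|\le1$.

ii. The partition is known, its blocks have size at most $s$, each $\Phi_i$ is monotone, and $\|\Phi(u)-\Phi(u')\|\le\max\{\|u-u'\|,\|u-u'\|^\nu\}$ on $\mathbb R^n$.

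iii. $F$ has a zero of norm at most one.

Other known bounds reduce to these by scaling. For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a point with $\|F(u)\|\le\varepsilon$. The contributions are as follows.

### 1.1 | Upper Bound

Under Assumption 1, Algorithm 1 finds an $\varepsilon$-solution with

$$O\big(n^{(s-1)/(2s)}\Lambda^4\big)$$

evaluations, where $\Lambda=\log(2n/\varepsilon)$ (Theorem 2). The implied constant depends on $s$ and $\nu$. The method solves auxiliary convex programs, whose cost is not counted.

### 1.2 | Lower Bound

For fixed $s\ge2$ and $\varepsilon=n^{-C}$, with $C$ large enough, every deterministic method needs $\Omega(n^{(s-1)/(3s+1)}/\log n)$ evaluations (Theorem 3). The resulting exponents of $n$ are:

| Block size | Lower bound | Upper bound |
|---|---|---|
| $s=2$ | $1/7$ | $1/4$ |
| $s=3$ | $1/5$ | $1/3$ |
| limit as $s\to\infty$ | $1/3$ | $1/2$ |

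### 1.3 | Sparse Systems

An affine system with a known pattern and boundedly many entries per row and column is identified by $O(1)$ evaluations [11]. In contrast, for Lipschitz monotone systems with at most four unknowns per equation, deterministic methods need $\Omega(n^{1/10}/\log n)$ evaluations at inverse polynomial accuracy (Corollary 1).

Section 2 presents the algorithm. Sections 3 and 4 establish its convergence and complexity. Section 5 constructs the worst-case problems, and Section 6 concludes.

## 2 | Motivation and Algorithmic Framework

One evaluation of $F$ samples all blocks at independently chosen points. The difficulty is to sample each block where it will matter later. We use two kinds of sampling. At each restart, every block is sampled in many directions, in coordinates adapted to it. Between restarts, each step samples only a bounded number of directions. Balancing the two costs gives the exponent $(s-1)/(2s)$.

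Adding dummy coordinates, we assume that all blocks have size $s$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $s$. We fix a sufficiently small $\kappa>0$, depending only on $s$, and put $\delta=\kappa^3$. Constants in $\lesssim$ do not depend on $\kappa$, whereas constants in $O(\cdot)$ may depend on $s,\nu,\kappa$. *Polynomially bounded* means at most $(2n/\varepsilon)^{O(1)}$.

Put

$$\mu=\varepsilon/4,\qquad A=M+\mu I,\qquad \Psi=\Phi+\mu I.$$

The strongly monotone mapping $A+\Psi=F+2\mu I$ has a unique zero $u^*$. If $F(\bar u)=0$, monotonicity gives $u^{*\top}(u^*-\bar u)\le0$. Hence $\|u^*\|\le1$.

**Certified pairs.** Fix a block and omit its index. A *pair* $v=(x,w)\in\mathbb R^s\times\mathbb R^s$ is *located at* $x$, and we write $q(v)=x^\top w$. A pair $\alpha$ is *$\tau$-certified* if it is the mean of a finitely supported random point $\zeta$ of the graph of $\Psi$ with $\mathbb E\,q(\zeta-\alpha)\le\tau$. Graph points are $0$-certified. Averaging the monotonicity inequality over independent graph points gives

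$$q(\alpha-\beta)\ge-\tau-\tau'\tag{2}$$

whenever $\alpha$ is $\tau$-certified and $\beta$ is $\tau'$-certified. Comparing $\alpha=(z,p)$ with graph points located at unit distance from $z$ gives

$$\|p-\Psi(z)\|\le\tau+2.\tag{3}$$

**Central pairs.** A *central pair with tolerance $\tau_\alpha$* is a $\tau_\alpha$-certified pair $\alpha$, together with linear coordinates $(a(v),b(v))\in\mathbb R^s\times\mathbb R^s$, that has two properties. First, $q=\|a\|^2-\|b\|^2$. Second, the function $r_\alpha(v)=\sqrt{\tau_\alpha}\,\|a(v-\alpha)\|$ satisfies

$$r_\alpha(\beta)\le C_1\big(q(\beta-\alpha)+2\tau_\alpha+2\tau'\big)\quad\text{for every $\tau'$-certified }\beta.\tag{4}$$

The constant $C_1$ depends only on $s$ and is supplied by Lemma 1.

**Mixtures.** A *mixture* $\gamma$ is a finitely supported distribution of central pairs $\beta$. A single pair is also regarded as a mixture. Define

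$$f_\gamma(v)=\mathbb E\,[q(v-\beta)+2\tau_\beta]=q(v-\zeta_\gamma)+g_\gamma,$$

where $\zeta_\gamma=\mathbb E\beta$ and $g_\gamma=f_\gamma(\zeta_\gamma)$. The mean $\zeta_\gamma$ is $g_\gamma$-certified, and $g_\gamma\ge0$. By (2),

$$f_\gamma(v)\ge\mathbb E\,\tau_\beta-\tau'\quad\text{if $v$ is $\tau'$-certified}.\tag{5}$$

Since $f_\gamma-q$ is affine,

$$\lambda f_\gamma(v)+(1-\lambda)f_\gamma(v')=f_\gamma(\lambda v+(1-\lambda)v')+\lambda(1-\lambda)q(v-v').\tag{6}$$

By Carathéodory's theorem, any convex combination of such functions can be rewritten with at most $2s+2$ of its terms.

**Fans.** Let $\alpha$ be central. A mixture $\gamma$ of pairs with tolerance $\tau'$ is *aimed at* $a_0\in\mathbb R^s$ if, in the coordinates of $\alpha$,

$$\|a(\zeta_\gamma-\alpha)-a_0\|^2\le2\tau',\qquad g_\gamma\le3\tau'.\tag{7}$$

In that case

$$f_\gamma(v)\le2\|a(v-\alpha)-a_0\|^2+7\tau'\quad\text{for all }v.\tag{8}$$

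A *fan of $\alpha$ with tolerance $\tau'$ and mesh $h$* contains one such mixture for the target $0$ and one for each target $\varrho\sqrt{\tau_\alpha}\,\omega$. Here $\varrho$ runs through the integer powers of $1-\delta$ in $[\delta,\kappa^{-12}m]$, and $\omega$ through an $h$-net of the unit sphere with $O(h^{-(s-1)})$ points.

**Certificates.** Put $v_i(y)=(y_i,-(Ay)_i)$. Mixtures $\gamma_1,\dots,\gamma_m$, one per block, form a *$G$-certificate* if

$$\sum_i f_{\gamma_i}(v_i(y))\le G\quad\text{for all }\|y\|\le1.\tag{9}$$

The left side is $-y^\top Ay$ plus an affine function, and is therefore concave.

---

**ALGORITHM 1**

**Step 0.** In each block, compute a central pair located at $0$ with tolerance $1$. These pairs form the current certificate. Set $G=8m$.

**Step 1.** If $G\le\mu(\varepsilon/4)^{2/\nu}$, return the maximizer over the unit ball of the left side of (9). Otherwise set

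$$\tau=\kappa G/m,\quad\theta=m^{1/s}\tau,\quad\Theta=\kappa^{-9}\theta,\quad E=\kappa^4\Theta,\quad h=\sqrt{\tau/\Theta}.$$

The pairs in the current certificate are called *anchors*. An anchor $o$ is *fine* if $\tau_o\le\kappa^5\Theta$.

**Step 2.** Start a new list of mixtures in each block. Enter every anchor that is not fine as a *coarse entry*. For each fine anchor $o$, compute two fans with mesh $h$, with tolerances $\theta$ and $\tau$.

- Enter each pair occurring in the first fan as a coarse entry.
- For $\gamma=o$ and for each $\gamma$ in the second fan, add the *fine entry*
$$\kappa o+(1-\kappa)\gamma',\qquad\gamma'=(1-w)o+w\gamma,\qquad w=\frac{E}{\max\{E,f_\gamma(o)\}}.\tag{10}$$
These are convex combinations of distributions.

Set $k=0$.

**Step 3.** Let $d_i$ be the minimum of $f_\gamma$ over the list of block $i$. Compute

$$G_k=\max_{\|y\|\le1}\sum_i d_i(v_i(y)),$$

and weights on at most $2s+2$ entries per block that form a $G_k$-certificate. If $G_k\le G/2$, go to Step 5.

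**Step 4.** For each coarse entry with positive weight, compute a fan with tolerance $\theta$ and mesh $\delta$. Enter its pairs as coarse entries. Set $k:=k+1$ and go to Step 3.

**Step 5 (restart).** Rewrite the certificate from Step 3 with at most $2s+2$ central pairs per block and make it current. Set $G:=G/2$ and go to Step 1.

---

*Remark 1.* The weights in Step 3 exist by the minimax theorem. Step 0 gives an $8m$-certificate, because (3) and $\|\Psi(0)\|\le2$ bound the left side of (9) by $2m+2+3\sqrt m$. Every anchor belongs to its list, so $G\ge G_0\ge G_1\ge\cdots$. Every anchor has tolerance at least $\tau$, and every coarse entry has tolerance at least $\theta$. All tolerances and their reciprocals are polynomially bounded.

*Remark 2.* The model in Step 3 is a blockwise form of Fitzpatrick's function [12], and (9) is an accuracy certificate in the spirit of [6]. Certified pairs come from the transportation formula for enlargements [13]. The coordinates $(a,b)$ are of Minty's type [14]. The determinant-doubling step below is the one used for barycentric spanners [15].

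**Lemma 1.** *Suppose that $\tau$ and $1/\tau$ are polynomially bounded. A central pair with tolerance $\tau$, located at any prescribed $z$, can be computed with $O(\Lambda)$ evaluations of the block. Its coordinate map and the inverse of that map have polynomially bounded norms.*

*Proof.* Put $\Delta(x)=x^\top[\Psi(z+x)-\Psi(z-x)]$. Let $\Xi$ be a grid on the boundary of $[-2,2]^s$, whose spacing will depend only on $s$.

Start with $H=\min\{\tau,1/2\}I$, whose columns satisfy $\Delta\le2\tau$. While some $\eta\in\Xi$ has $\Delta(H\eta)\le2\tau$, replace by $H\eta$ a column $j$ with $|\eta_j|=2$. Each replacement doubles $|\det H|$. All columns have norm at most $\sqrt{\tau/\mu}$, so the process stops after $O(\Lambda)$ replacements.

For $\eta\in\Xi$, put $x=H\eta$ and $\chi=2\tau/\Delta(x)<1$. Give mass $\chi/2$ to the graph points at $z\pm x$, and mass $1-\chi$ to the one at $z$. The mean $(z,p_\eta)$ is $\tau$-certified, and

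$$x^\top[\Psi(z+x)-p_\eta]=\tfrac{\chi}{2}\Delta(x)+(1-\chi)x^\top[\Psi(z+x)-\Psi(z)]\ge\tau.\tag{11}$$

Let $P$ be the convex hull of the $p_\eta$. Every pair in $\{z\}\times P$ is $\tau$-certified. Let $p$ be the centroid of $P$ and put $\alpha=(z,p)$. The classical centroid inequality [16] gives $p-(p_\eta-p)/s\in P$.

Change coordinates from $(x,w)$ to

$$(\xi,\pi)=\big(H^{-1}(x-z),\ H^\top(w-p)/\tau\big).$$

This moves $\alpha$ to the origin and divides $q$ and all tolerances by $\tau$. Let $\pi_j^\pm$ be the graph values at $\pm e_j$. The two numbers $\pm(\pi_j^\pm)_j$ are at least $-1$ by (2), and their sum is at most $2$. Hence both lie in $[-1,3]$. For $j\ne l$ and signs $\sigma,\sigma'$, monotonicity gives

$$\sigma(\pi_l^{\sigma'})_j+\sigma'(\pi_j^\sigma)_l\le6.$$

The four left sides sum to zero, so each is at least $-18$. Thus there is a skew-symmetric $B$ with $\|\pi_j^\pm\mp Be_j\|\lesssim1$. Replace $\pi$ by $\pi-B\xi$, which preserves $q$. Now $\|\pi_j^\pm\|\lesssim1$.

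Let $\beta=(\xi,\pi)$ be $\tau'$-certified in these units, and put $N=\xi^\top\pi+2+2\tau'\ge1+\tau'$. Applying (2) to $\beta$ and the graph points at $\pm e_j$ yields

$$\|\pi\|\lesssim N+\|\xi\|.\tag{12}$$

Write $(\eta,\pi_\eta)$ for the graph point at $\eta$, and $(0,p_\eta)$ for the transformed mean. By (11), $b_\eta:=\eta^\top(\pi_\eta-p_\eta)\ge1$. Applying (12) to these two pairs gives $\|p_\eta\|\lesssim1$ and $\|\pi_\eta-p_\eta\|\le Cb_\eta$, where $C$ is independent of the grid. Choose the grid so that its cells have diameter at most $1/(2C)$.

Suppose that $r=\|\xi\|_\infty/2\ge1$. Some vertex $\eta$ of the cell containing $\xi/r$ satisfies $\eta^\top\pi\ge\xi^\top\pi/r\ge-N$. By the choice of grid,

$$\xi^\top(\pi_\eta-p_\eta)\ge rb_\eta/2.$$

Comparing $\beta$ with $(\eta,\pi_\eta)$ in (2) gives $\xi^\top\pi_\eta\lesssim N+b_\eta$. Comparing it with $(0,-p_\eta/s)$ gives $-\xi^\top p_\eta\le sN$. Therefore $r\lesssim N$.

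With (12), this proves $\|\xi\|+\|\pi\|\lesssim N$ in all cases. Taking $a=\sqrt\tau(\xi+\pi)/2$ and $b=\sqrt\tau(\xi-\pi)/2$ proves (4). The norm bounds follow from (3), Assumption 1, and the bounds on the columns and determinant of $H$. □

**Lemma 2.** *Each mixture of a fan in Algorithm 1 can be computed with $O(\Lambda^2)$ evaluations of the block.*

*Proof.* On the affine space $\Pi=\{v:a(v-\alpha)=a_0\}$,

$$q(v-\beta)=\|a_0-a(\beta-\alpha)\|^2-\|b(v-\beta)\|^2.$$

This function is concave, and its positivity set is an open ball in the coordinate $b$.

Generate central pairs $\beta$ with tolerance $\tau'$, the first at the location of $\alpha$. Let $U\subset\Pi$ be the intersection of their positivity sets. If $U$ is nonempty, generate the next pair at the location of its centroid $v$. Then $q(v-\beta)=0$, so the new convex set misses $v$. By Grünbaum's theorem [17], a halfspace through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. Thus the volume of $U$ decreases geometrically.

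By (3) and Lemma 1, the first ball and all generated pairs lie within polynomially bounded distance of $\alpha$. If $\min_\beta q(v-\beta)>\tau'$ at some $v\in\Pi$, then $U$ therefore contains a ball of inverse polynomial radius. After $O(\Lambda)$ pairs this is impossible.

The minimax theorem now gives a mixture with $\mathbb E\,q(v-\beta)\le\tau'$ throughout $\Pi$. Maximizing over $\Pi$, and writing $\zeta$ for its mean, we obtain

$$\|a_0-a(\zeta-\alpha)\|^2+\mathbb E\,q(\beta-\zeta)\le\tau'.$$

For an independent copy $\beta'$, (2) gives $\mathbb E\,q(\beta-\zeta)=\frac12\mathbb E\,q(\beta-\beta')\ge-\tau'$. Hence (7) holds. □

## 3 | Theoretical Convergence

Assumption 1 is in force throughout this section. We first record what a certificate proves.

**Lemma 3.** *For a $G$-certificate, the sum over the blocks of the mean tolerances is at most $G$. The maximizer $y$ in (9) satisfies $\mu\|y-u^*\|^2\le G$.*

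*Proof.* Each $v_i(u^*)$ is a graph point. By (5), the left side of (9) at $u^*$ is at least the sum of the mean tolerances, which is nonnegative. This proves the first claim. The second follows because the left side remains concave after adding $\mu\|y\|^2$. □

**Lemma 4.** *Consider a fan of $\alpha$ with tolerance $\tau'$ and mesh $h'\le\delta$. Let $v$ be a pair and $r=r_\alpha(v)$.*

(i) *If $r\le\kappa^{-12}m\tau_\alpha$, there are $\gamma$ in the fan and $\lambda\in[1-2\delta,1-\delta]$ such that both $\lambda f_\gamma(v)+(1-\lambda)f_\gamma(\alpha)$ and $f_\gamma(v)$ are*

$$\lesssim\delta\,q(v-\alpha)_++h'^2r^2/\tau_\alpha+\delta\tau_\alpha+\tau'.$$

(ii) *If $\tau'\le\tau_\alpha$ and $f_\alpha(v)\ge0$, then either $r\lesssim\tau_\alpha$, or some $\gamma$ in the fan satisfies $f_\gamma(\alpha)\lesssim\tau_\alpha$ and $r\lesssim f_\alpha(v)-f_\gamma(v)$.*

*Proof.* Put $v_\lambda=\alpha+\lambda(v-\alpha)$.

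(i) If $r<2\delta\tau_\alpha$, take $\lambda=1-\delta$ and the target $0$. Otherwise choose $\lambda\in[(1-\delta)^2,1-\delta]$ so that $\|a(v_\lambda-\alpha)\|$ is a radius of the fan, and take the nearest target. By (8),

$$f_\gamma(v_\lambda)\lesssim h'^2r^2/\tau_\alpha+\delta^2\tau_\alpha+\tau'.$$

Identity (6) gives the first bound. The second follows from $f_\gamma(\alpha)\ge-\tau_\alpha$.

(ii) Fix a value $\varrho$ used by the fan in $[25C_1+2,\,50C_1+4]$. For small $\kappa$ such a value exists and $\varrho h'\le1$. We may assume that $\lambda:=\varrho\tau_\alpha/r\le1/2$, since otherwise $r\lesssim\tau_\alpha$.

Among the targets of radius $\varrho\sqrt{\tau_\alpha}$, take the one nearest to $a(v_\lambda-\alpha)$. By (8), $f_\gamma(v_\lambda)\le9\tau_\alpha$ and $f_\gamma(\alpha)\lesssim\tau_\alpha$. By (7) and (4), applied to $\zeta_\gamma$,

$$(\varrho-2)\tau_\alpha\le r_\alpha(\zeta_\gamma)\le C_1(f_\gamma(\alpha)+5\tau_\alpha).$$

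Thus $f_\gamma(\alpha)\ge20\tau_\alpha$. Now (6) gives $\lambda f_\gamma(v)+10\tau_\alpha\le9\tau_\alpha+\lambda f_\alpha(v)$. Hence $f_\alpha(v)-f_\gamma(v)\ge r/\varrho$. □

In the next two lemmas, fix a block, its current list, and a pair $v$. Write $d=d_i(v)$, and assume that $d>0$.

**Lemma 5.** *Let $o$ be a fine anchor and put $\sigma=f_o(v)-d+\tau_o$. Then $r_o(v)\lesssim\sigma$. If $\sigma\le\kappa^{-11}m\tau$, then*

$$d\lesssim\delta\sigma+\sigma^2/\Theta+\theta,\tag{13}$$

$$d\lesssim\kappa\sigma+\sigma^2/\Theta+\tau.\tag{14}$$

*Proof.* Apply Lemma 4(ii) to the fan with tolerance $\tau$. Any mixture it supplies has $f_\gamma(o)\lesssim\tau_o\le\kappa E$, so $w=1$ in (10). Consequently $(1-\kappa)(f_o(v)-f_\gamma(v))\le\sigma$. In either case of that lemma, $r_o(v)\lesssim\sigma$.

We have $q(v-o)_+\le d+\sigma$ and $h^2/\tau_o\le1/\Theta$. Each mixture in the fan with tolerance $\theta$ is an average of list entries. Lemma 4(i) therefore gives

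$$d\lesssim\delta(d+\sigma)+\sigma^2/\Theta+\theta.$$

Absorbing the term in $d$ proves (13). It also proves (14) when $\sigma\ge\theta/\kappa=\kappa^8\Theta$.

Suppose that $\sigma<\kappa^8\Theta$. Take $\gamma$ and $\lambda$ from Lemma 4(i) for the fan with tolerance $\tau$. If $w=1$, then

$$d\le\kappa(d+\sigma)+(1-\kappa)f_\gamma(v),$$

and (14) follows.

If $w<1$, then $f_\gamma(o)>E$. By (13), $d\lesssim\kappa^9\Theta$, so

$$\lambda f_\gamma(v)+(1-\lambda)f_\gamma(o)\le C\kappa^9\Theta\le\delta E/2.$$

Thus $f_\gamma(v)\le-\delta f_\gamma(o)/2$. The entry (10) then gives

$$\sigma\ge(1-\kappa)w\,(f_o(v)-f_\gamma(v))\ge(1-\kappa)\kappa^7\Theta/2,$$

contradicting $\sigma<\kappa^8\Theta$. □

The next lemma explains why Step 4 need not refine the fine entries.

**Lemma 6.** *Suppose that the function of some list entry is at most $d+t$ at $v$, where $0\le t\le3G$.*

(i) *If the entry is a coarse pair $\alpha$ whose fan has been added in Step 4, then $d\lesssim\delta\tau_\alpha+\theta+t^2/\theta$.*

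(ii) *If the entry is fine, then $d\lesssim\kappa^6\Theta+t^2/\theta$.*

*Proof.* (i) Lemma 4(ii) gives $r_\alpha(v)\lesssim\tau_\alpha+t$. Lemma 4(i) then yields

$$d\lesssim\delta(d+t)+\delta^2(\tau_\alpha+t)^2/\tau_\alpha+\delta\tau_\alpha+\theta.$$

Use $\tau_\alpha\ge\theta$ and $t\le\theta+t^2/\theta$.

(ii) Write the entry as in (10), and put $\zeta=\zeta_{\gamma'}$ and $g=g_{\gamma'}$. Since $w\,q(\zeta_\gamma-o)\le wf_\gamma(o)\le E$,

$$q(\zeta-o)\le E,\qquad g=w(1-w)q(\zeta_\gamma-o)+2(1-w)\tau_o+wg_\gamma\le2E.$$

By (4), $r_o(\zeta)\lesssim E$.

Put $T=f_o(v)-d$, $\sigma=T+\tau_o$, and $x=q(v-\zeta)$. The inequalities

$$d\le\kappa f_o(v)+(1-\kappa)(x+g)\le d+t$$

imply

$$d-T-g\le x\le d+2t-\kappa T.\tag{15}$$

Let $\lambda=\min\{1/2,\kappa^2\Theta/\sigma\}$ and $v'=\zeta+\lambda(v-\zeta)$. Lemma 5 gives $r_o(v')\lesssim E+\lambda\sigma$, which is within the range of Lemma 4(i). By the lower bound in (15),

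$$q(v'-o)=(1-\lambda)q(\zeta-o)+\lambda q(v-o)-\lambda(1-\lambda)x\le3E+2\lambda T+\lambda^2d.$$

The fan of $o$ with tolerance $\theta$ thus contains a mixture whose function $f$ satisfies

$$f(v')\lesssim E+\delta\lambda\sigma+\lambda^2\sigma^2/\Theta+\delta\lambda^2d.$$

Also $f(v)\ge d$, and $f(\zeta)\ge-g$ by (5). Identity (6) and the upper bound in (15) give

$$\lambda^2d+\tfrac12\lambda\kappa T\le g+f(v')+2\lambda t.$$

Absorb the term in $d$, divide by $\lambda$, and use $\tau_o\le E$:

$$\kappa\sigma\lesssim t+E/\lambda+\delta\sigma+\lambda\sigma^2/\Theta\lesssim t+E+\kappa^2\sigma.$$

Hence $\sigma\lesssim(t+E)/\kappa$. In particular (13) applies, and

$$d\lesssim\kappa^2(t+E)+\frac{t^2+E^2}{\kappa^2\Theta}+\theta\lesssim\kappa^6\Theta+\frac{t^2}{\theta}.\qquad\square$$

**Theorem 1.** *Under Assumption 1, there is a constant $C_2$, depending only on $s$, such that each execution of Step 4 gives*

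$$G_{k+1}\le\frac G4+\frac{C_2}{\theta}(G_k-G_{k+1})^2.\tag{16}$$

*Algorithm 1 terminates and returns an $\varepsilon$-solution.*

*Proof.* Let $y$ attain $G_{k+1}$, and evaluate all functions of block $i$ at $v_i(y)$. Let $d_i$ be the minimum after Step 4. Define three nonnegative numbers:

- $t_i$ is the mean of $f_\gamma-d_i$ under the weights from iteration $k$.
- $\bar\tau_i$ is the weighted sum of the tolerances of the coarse entries, under the same weights.
- $\sigma_i$ is the mean of $f_o-d_i+\tau_o$ under the anchor weights.

By (9) and Lemma 3, which also gives $G_{k+1}\ge0$,

$$\sum_i t_i\le G_k-G_{k+1},\qquad\sum_i\bar\tau_i\le G,\qquad\sum_i\sigma_i\le2G.\tag{17}$$

We claim that

$$d_i\lesssim\kappa\sigma_i+\kappa\bar\tau_i+\tau+t_i^2/\theta.\tag{18}$$

We may assume that $d_i>0$.

If $\sigma_i\le\kappa^5\Theta$, some anchor has $f_o-d_i+\tau_o\le\sigma_i$. This anchor is fine, and (14) proves (18).

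If $\sigma_i>\kappa^5\Theta$, Markov's inequality supplies an entry of positive weight with $f_\gamma-d_i\le3t_i$ whose tolerance, if it is coarse, is at most $3\bar\tau_i$. Lemma 6 proves (18), because $\theta\le\kappa^6\Theta\le\kappa\sigma_i$.

Summing (18), and using (17) and $m\tau=\kappa G$, gives

$$G_{k+1}\lesssim\kappa G+(G_k-G_{k+1})^2/\theta.$$

For small $\kappa$, this is (16). As long as $G_{k+1}>G/2$, it follows that

$$G_k-G_{k+1}\ge\sqrt{\theta G/(4C_2)}.\tag{19}$$

Each restart is therefore reached in finitely many steps, and the algorithm terminates. By Lemma 3, its output satisfies $\|y-u^*\|\le(\varepsilon/4)^{1/\nu}$. Finally,

$$\|F(y)\|\le\|F(u^*)\|+2\|y-u^*\|^\nu\le2\mu+\varepsilon/2=\varepsilon.\qquad\square$$

## 4 | Convergence-Rate Analysis

**Theorem 2.** *Under Assumption 1, with $s$ and $\nu$ fixed, Algorithm 1 finds an $\varepsilon$-solution using*

$$O\big(n^{(s-1)/(2s)}\log^4(2n/\varepsilon)\big)$$

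*evaluations of $F$.*

*Proof.* Since $M$ is known, one evaluation of $F$ supplies one value of each $\Psi_i$, at independently chosen points. The computations in all blocks can therefore run simultaneously.

By Lemma 2, a fan with mesh $h'$ costs $O(h'^{-(s-1)}\Lambda^3)$ evaluations. Step 2 builds $O(1)$ fans per block, with $h^2=\kappa^9m^{-1/s}$. Its cost is $O(m^{(s-1)/(2s)}\Lambda^3)$.

Each execution of Step 4 costs $O(\Lambda^3)$. By (19), the number of executions between restarts is

$$O\big(\sqrt{G/\theta}\big)=O\big(m^{(s-1)/(2s)}\big).$$

There are $O(\Lambda)$ restarts, and $m\le n$. □

*Remark 3.* Overlapping blocks can be treated when their values are available separately. Indeed, $U^\top\Phi(Uu)=0$ is equivalent to

$$(U^\top\pi,\ \Phi(y)-\pi,\ y-Uu)=0,$$

which has the form (1) with a skew-symmetric linear part.

## 5 | Worst-Case Problems

We now construct network equilibrium problems whose solution follows a hidden path. Each turn is encoded in small perturbations of many blocks, and the location of these perturbations depends on the preceding turns. Revealing a hidden sequence gradually is a standard lower-bound device; see Nemirovski [18]. The blocks use the homogenization of monotone mappings due to Andersen and Ye [19].

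### 5.1 | Problem Description

Fix $s\ge2$. For a large $Q=2^r$ and a small constant $c=c(s)>0$, put

$$\ell=2r,\qquad T=\lfloor cQ^{(s-1)/(s+1)}/r\rfloor,\qquad J=\ell(T+1).$$

Let $H\in[8J,16J)$ be a power of two. Choose $H$ disjoint closed balls in $\mathbb R^{s-1}$, called *cells*, with centres $\|c_k\|\le1/2$ and radius $2h$. Here $h\le1/4$ is of order $H^{-1/(s-1)}$. For small $c$,

$$Qh^2\ge40J.\tag{20}$$

In particular, $H$ divides $Q$.

**Blocks.** For $b\in\{-1,0,1\}^H$, define

$$\omega_b(x)=x+\sum_k b_k\max\{0,\min\{h,2h-\|x-c_k\|\}\}\,e_1.$$

The sum is $1$-Lipschitz, so $\omega_b$ is monotone. Define an operator on $\mathbb R^s$ by

$$P_b(\lambda,\lambda x)=\lambda\big(-x^\top\omega_b(x),\ \omega_b(x)\big)\quad(\lambda>0),\qquad P_b(0)=\{(-t,0):t\ge0\},$$

with empty values elsewhere.

**Lemma 7.** *$P_b$ is maximal monotone.*

*Proof.* For two graph points with $\lambda,\lambda'>0$, the monotonicity product equals

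$$\lambda\lambda'(x-x')^\top(\omega_b(x)-\omega_b(x'))\ge0.$$

If one of the points is located at the origin, the product is $\lambda t\ge0$.

Let $y=(y_0,y')$ and $\pi=(\pi_0,\pi')$ be monotonically related to the whole graph. If $y_0>0$, continuity gives $\pi=P_b(y)$. If $y_0\le0$, letting $\lambda\to0$ and $\lambda\to\infty$ gives

$$y^\top\pi\ge0,\qquad\pi_0+x^\top\pi'+(y'-y_0x)^\top\omega_b(x)\le0\quad\text{for all }x.$$

Since $\omega_b(x)=x$ for large $x$, we get $y_0=0$, $\pi'=-y'$, and $\pi_0\le0$. Then $y^\top\pi\ge0$ forces $y'=\pi'=0$. □

For $\varepsilon>0$, the Yosida approximation of a maximal monotone operator $P$ maps $u$ to the unique $p\in P(u-\varepsilon p)$. It is monotone and $1/\varepsilon$-Lipschitz [20]. For $P_b$, we say that this evaluation *touches* cell $k$ if $u-\varepsilon p=\lambda(1,x)$, with $\lambda>0$ and $x$ in that cell. An evaluation touches at most one cell. Changing $b$ in untouched cells does not change its value.

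**Network.** Identify the $Q^2$ nonvertical lines of $\mathbb F_Q^2$ with the strings of $\ell$ bits. Divide the slopes equally into $H$ classes, and let $k(\sigma)$ be the class of a line $\sigma$.

At stage $j=1,\dots,J$ there is a node $(j,\sigma)$ for every line. It has two outgoing arcs $(j,\sigma,\beta)$, $\beta=\pm1$, to the next stage. The positive arc flips bit $j$ modulo $\ell$, and the negative arc leaves the line unchanged. Arcs of the last stage end in a common sink. Fix a source at stage one. The unit-flow equations at the nodes other than the sink are $Nw=f$, where $(N^\top\psi)_{\rm arc}=\psi_{\rm tail}-\psi_{\rm head}$ and $\psi_{\rm sink}=0$.

There is one block $P_b$, with its own vector $b$, for every stage $j$ and point $z\in\mathbb F_Q^2$. Put

$$x_{\sigma,\beta}=c_{k(\sigma)}+\beta(h/4)e_1.$$

The column of a matrix $U$ indexed by $(j,\sigma,\beta)$ contains $(1,x_{\sigma,\beta})$ in each block $(j,z)$ with $z\in\sigma$, and is zero elsewhere. The skew-symmetric matrix $S$ has the entry $\beta Qh\,e_1^\top c_{k(\sigma)}/2$ in row $(j,\sigma,-\beta)$ and column $(j,\sigma,\beta)$, and no other nonzero entries.

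With $P$ the product of the blocks and $\mathcal N$ the normal cone of the nonnegative orthant, consider

$$\begin{aligned}0&\in(I+S)w+U^\top\pi-N^\top\psi+\mathcal N(w),&\qquad0&\in P(y)-\pi,\\0&=y-Uw,&0&=Nw-f.\end{aligned}\tag{21}$$

Write this as $0\in Bu+\mathcal P(u)$, where $u=(w,y,\pi,\psi)$ and the constant $-f$ belongs to $\mathcal P$. The matrix $B$ is a skew-symmetric matrix plus the projection onto $w$, and is independent of the vectors $b$. The dimension is $n=O(JQ^2)$.

A source–sink path $(j,\sigma_j,\beta_j)_{j\le J}$ is *planted* if the following holds at every stage. At least $Q/2$ blocks $(j,z)$ with $z\in\sigma_j$ have $b_{k(\sigma_j)}=-\beta_j$, and all other entries of the vectors $b$ at that stage are zero.

**Lemma 8.** *There is a constant $C=C(s)$ with the following property. Put $\varepsilon=n^{-C}$ and*

$$F=B+\varepsilon I+\mathcal P_\varepsilon,$$

*where $\mathcal P_\varepsilon$ is the Yosida approximation. Suppose that a path with indicator vector $w^*$ is planted. Then $F$ has a zero of norm $n^{O(1)}$, and every $\varepsilon$-solution satisfies $\|w-w^*\|\le1/2$.*

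*Proof.* Put $y^*=Uw^*$. Let $\pi^*=P(y^*)$ in the blocks where $y^*\ne0$, and $\pi^*=0$ elsewhere. Regard $(I+S)w^*+U^\top\pi^*$ as a vector of arc costs.

Write $x_j=x_{\sigma_j,\beta_j}$. A block $(j,z)$ with $z\in\sigma\cap\sigma_j$ contributes $(x_{\sigma,\beta}-x_j)^\top\omega_b(x_j)$ to the cost of $(j,\sigma,\beta)$. There are three cases.

- An arc of the planted path costs $1$.
- For its sibling $(j,\sigma_j,-\beta_j)$, the term involving the cell centre is cancelled by $S$. The remaining cost is at least $-Qh^2/8+(Q/2)h^2/2=Qh^2/8$.
- Every other arc costs at least $-4$, since two distinct lines share at most one point.

Any other path from the source uses a sibling when it first leaves the planted path. By (20), it costs at least $Qh^2/8-4J\ge J$. Thus the planted path is shortest.

Let $\psi^*$ be the vector of shortest distances to the sink. The reduced costs are nonnegative and vanish on the planted path. Hence $u^*=(w^*,y^*,\pi^*,\psi^*)$ solves (21). Both $u^*$ and $g^*=-Bu^*\in\mathcal P(u^*)$ have norm $n^{O(1)}$, independently of $\varepsilon$.

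For $g=\mathcal P_\varepsilon(u)$, monotonicity gives

$$(g-g^*)^\top(u-u^*)\ge\varepsilon(g-g^*)^\top g\ge-\varepsilon\|g^*\|^2/4.$$

If $\|F(u)\|\le\varepsilon$, taking the inner product of $F(u)$ with $u-u^*$ therefore yields

$$\|w-w^*\|^2+\frac\varepsilon4\|u-u^*\|^2\le\varepsilon\Big(1+\frac{\|u^*\|^2}{2}+\frac{\|g^*\|^2}{4}\Big).$$

The right side is at most $1/4$ for large $C$. Since $F$ is continuous and strongly monotone, it has a zero. The same inequality bounds its norm. □

### 5.2 | Lower Bounds

**Theorem 3.** *For each fixed $s\ge2$ there are $c,C>0$ such that the following holds for all large $n$. Every deterministic method that finds an $n^{-C}$-solution of every problem satisfying Assumption 1 with $\nu=1$ requires, in the worst case, at least*

$$c\,n^{(s-1)/(3s+1)}/\log n$$

*evaluations of $F$.*

*Proof.* We answer $T$ queries to the mappings of Lemma 8 while keeping two different planted paths possible.

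Divide the stages into $T+1$ groups of $\ell$ consecutive stages. For each starting line and each ending line, there is exactly one route through a group. In the last group, the ending line is the one obtained from the bit flips. Initially all vectors $b$ are zero.

A cell of a block is *frozen* once a query has touched it. A route through a group is *clean* if, at each of its stages $(j,\sigma)$, cell $k(\sigma)$ is unfrozen in at least $Q/2$ blocks $(j,z)$ with $z\in\sigma$. A starting line is *good* if at least half of its routes are clean.

Each block has at most $T$ frozen cells. A uniformly random line contains a given point and has a given class with probability $1/(QH)$. At any stage, the expected number of frozen cells on that line is therefore at most $QT/H$. The probability that this number exceeds $Q/2$ is at most $2T/H$.

If the two ends of a route are uniform and independent, each intermediate line is uniform. So at most a fraction $2\ell T/H$ of the routes are not clean. The fraction of starting lines that are not good is at most

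$$4\ell T/H<1/2.\tag{22}$$

Before query $t$, we maintain a path planted through the first $t-1$ groups. Its ending line is good for group $t$ with respect to the first $t-1$ queries. This holds trivially for $t=1$.

On receiving query $t$, first freeze the cells that it touches in the groups after $t$, where $b$ is still zero. At least half of the routes through group $t$ are clean with respect to the earlier queries. By (22), more than half end at a line that is good for group $t+1$ with respect to all $t$ queries. Choose a route with both properties, and plant it in unfrozen cells. This changes no earlier answer. Now answer query $t$ using the resulting vectors $b$.

After $T$ queries, at least two clean routes through the last group remain. Planting either gives a problem consistent with all answers. The two path indicators are at distance at least $\sqrt2$. By Lemma 8, no output is an $\varepsilon$-solution of both problems.

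The dimension is $O(Q^{(3s+1)/(s+1)})$, and $T$ is of order $Q^{(s-1)/(s+1)}/\log Q$. This is the stated bound. The matrix norm, Lipschitz constant, and solution norm have polynomial bounds common to all instances. Scaling therefore gives Assumption 1 and changes only $C$. Adding zero equations covers all large dimensions. □

**Corollary 1.** *For $s=2$, a deterministic lower bound of $\Omega(n^{1/10}/\log n)$ evaluations holds at some inverse polynomial accuracy, even if each equation involves at most four unknowns and the sparsity pattern is known.*

*Proof.* The skew-symmetric part of $B$ has $O(JQ^3)$ nonzero entries. Give each variable one copy for each such entry in its row. Assign each pair of opposite entries to its own two copies. Join each original variable and its copies in a chain of equality constraints, with one multiplier per constraint. Keep the diagonal terms and nonlinear blocks on the original variables.

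The enlarged matrix is again skew-symmetric plus the projection onto $w$. The solution of (21) extends by taking equal copies and suitable partial sums as multipliers, so it remains polynomially bounded. The proofs of Lemma 8 and Theorem 3 now apply unchanged.

After adding $\varepsilon I$, each equation involves at most four unknowns. For $s=2$, the dimension is $O(Q^{10/3})$ and $T$ is of order $Q^{1/3}/\log Q$. □

## 6 | Conclusions

Under Assumption 1, monotone equations with nonlinear blocks of fixed size $s$ can be solved with $n^{(s-1)/(2s)}$ evaluations, up to a polylogarithmic factor in $n/\varepsilon$. For $s\ge2$, a power of $n$ is unavoidable for deterministic methods at inverse polynomial accuracy, and this remains true for sparse systems.

The exact exponent is not determined here. It lies between $(s-1)/(3s+1)$ and $(s-1)/(2s)$. Our constants grow at least exponentially with $s$, and we make no claim about running time or numerical performance. Lower bounds for randomized methods, and comparable upper bounds for sparse monotone systems without a known block decomposition, are left open.

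## References

1. P. Liu, L. Li, H. Shao, and B. Zhang, "An Accelerated Spectral CG-Type Projection Method With Restart Strategy for Nonlinear Monotone Equations and Applications in Compressed Sensing," *Numerical Linear Algebra With Applications* (2025).

2. M. V. Solodov and B. F. Svaiter, "A Globally Convergent Inexact Newton Method for Systems of Monotone Equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods* (Kluwer, 1998), 355–369.

3. J. Diakonikolas, "Halpern Iteration for Near-Optimal and Parameter-Free Monotone Inclusion and Strong Solutions to Variational Inequalities," in *Conference on Learning Theory* (2020).

4. T. Yoon and E. K. Ryu, "Accelerated Algorithms for Smooth Convex-Concave Minimax Problems With $O(1/k^2)$ Rate on Squared Gradient Norm," in *International Conference on Machine Learning* (2021).

5. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

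6. A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy Certificates for Computational Problems With Convex Structure," *Mathematics of Operations Research* 35 (2010): 52–78.

7. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder Than Linear Optimization," *Journal of the ACM* 37 (1990): 843–862.

8. S. Chubanov, "A Polynomial-Time Descent Method for Separable Convex Optimization Problems With Linear Constraints," *SIAM Journal on Optimization* 26 (2016): 856–889.

9. D. P. Bertsekas and H. Yu, "A Unifying Polyhedral Approximation Framework for Convex Optimization," *SIAM Journal on Optimization* 21 (2011): 333–360.

10. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable Non-Smooth Convex Optimization With Nearly-Linear Gradient Oracle Complexity," arXiv:2208.03811 (2022).

11. A. R. Curtis, M. J. D. Powell, and J. K. Reid, "On the Estimation of Sparse Jacobian Matrices," *Journal of the Institute of Mathematics and Its Applications* 13 (1974): 117–119.

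12. S. Fitzpatrick, "Representing Monotone Operators by Convex Functions," *Proceedings of the Centre for Mathematical Analysis* 20 (1988): 59–65.

13. R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "$\varepsilon$-Enlargements of Maximal Monotone Operators: Theory and Applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods* (Kluwer, 1998), 25–43.

14. G. J. Minty, "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal* 29 (1962): 341–346.

15. B. Awerbuch and R. Kleinberg, "Online Linear Optimization and Adaptive Routing," *Journal of Computer and System Sciences* 74 (2008): 97–114.

16. T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper* (Springer, 1934).

17. B. Grünbaum, "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," *Pacific Journal of Mathematics* 10 (1960): 1257–1261.

18. A. Nemirovski, "On Parallel Complexity of Nonsmooth Convex Optimization," *Journal of Complexity* 10 (1994): 451–463.

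19. E. D. Andersen and Y. Ye, "On a Homogeneous Algorithm for the Monotone Complementarity Problem," *Mathematical Programming* 84 (1999): 375–399.

20. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. (Springer, 2017).
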